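# How Far a Network Can Steer Learnable Bregman Splitting: A Sharp Exponent for Least-Squares Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learnable Bregman Splitting (LBS) lets a network propose each iterate and accepts the proposal if it passes a relative-error test. The network is meant to save iterations and to lead away from unwanted solutions. We determine how far it can do so for one-block LBS with a Euclidean kernel, fixed parameters and a least-squares objective. For tolerance $\sigma$, put $\beta=(1-\sqrt{1-\sigma^2})/(1+\sqrt{1-\sigma^2})$. If the nearest solution is at distance $r$ from the start, every network needs $\Omega((R/r)^{2/\beta}+\log(1/\varepsilon))$ iterations to reach a solution at distance $R$ with relative error $\varepsilon$. A network tailored to the instance attains this bound when the spectrum is dense enough and the first exact proximal step has length of order $r$. For arbitrary starts on dense enough spectra, we determine the optimal count up to a polylogarithmic factor. In the parameter range prescribed for LBS, the exponent $2/\beta$ exceeds $27.8$. The bound on the distance travelled extends, with an additive term, to nonconvex regularizers with bounded proximal subgradients.

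## 1 Introduction

Many restoration tasks are posed as

$$\min_{x\in\mathbb R^D}\ \Psi(x)=f(x)+g(x),\qquad f(x)=\tfrac12\|Kx-y\|^2, \tag{1}$$

where $K$ is a mask or a blur and $g$ is a possibly nonconvex regularizer. We call the minimizers of $f$ *solutions*. When $g=0$, classical splitting converges to the solution $x^\dagger$ nearest to the start $x^0$. This solution is often useless, because it leaves the component in $\ker K$ unchanged. In image completion, for example, the holes stay empty.

Liu et al. [2018a] introduced LBS in order to accelerate splitting and to avoid such trivial outputs. LBS inserts a network into the iteration and screens its proposals by a Relaxed Optimality Condition (ROC). Their theory concerns convergence to some critical point, and the benefit of the network is shown by experiments. We ask what the best possible network could achieve: which solutions can it reach under ROC, and in how many iterations?

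### 1.1 Related Works

ROC is a constant-tolerance form of the relative-error criterion of Rockafellar [1976], and a similar test appears in [Liu et al., 2018b]. Solodov and Svaiter [1999] follow an inexact proximal step by a projection, which prevents the distance to any solution from growing. LBS has no such projection, and our construction exploits this. Null-space networks [Schwab et al., 2019] modify the component in $\ker K$ directly, with no limit on the size of the change.

Tight analyses of relative errors usually treat the errors as adversarial [Barré et al., 2020; Vernimmen and Glineur, 2025; Vasin and Gasnikov, 2026]. They do not determine what well-chosen errors can achieve. Martin et al. [2025] parametrize linearly convergent learned methods by decaying perturbations, which need not pass a relative test.

The closest result we know is Theorem 3.1 of Banert et al. [2021]. It concerns gradient steps with learned deviations of relative size $\sigma$ on smooth convex functions. Its proof uses a potential that combines distance and objective value, and implies that the iterates grow at most like $N^{\sigma^2/2}$. We use a potential of the same type. For ROC steps on least squares, the exponent turns out to be $\beta/2$, which is about four times smaller for small $\sigma$. We also show that this growth can be realized and aimed at a prescribed solution.

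The last phase of our construction rotates between neighboring eigenvectors. This device comes from counterexamples to unique continuation and to Floquet theory for parabolic equations [Miller, 1974; Zelik, 2013, Sec. 4].

### 1.2 Contributions

All results concern the one-block Euclidean scheme of Section 2.

- We bound the distance that any network can cover in $N$ iterations by a weighted length of the exact proximal path. The bound is dimension-free and needs no assumption on the shape of the spectrum. A regularizer with bounded proximal subgradients adds a term linear in $N$.
- For $g=0$ and dense spectra, we prove a converse for every start and every target solution. The two distance bounds differ by at most $O(\sqrt{\log N})$. They differ by a constant when the first proximal step has length of order $r$.
- For $g=0$, the attainable solutions form a ball of radius $O(\kappa^{\beta/2}r)$, where $\kappa$ is the condition number of $K^\top K$ on its range. This order is sharp, and for masks we find the exact radius.
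- For separable, weakly convex models, the same $\beta$ is the sharp small-step constant for climbing a barrier of the regularizer.

## 2 The Safeguarded Splitting Scheme

### 2.1 The Iteration

We take LBS with one block, kernel $h=\frac\mu2\|\cdot\|^2$, constant penalty $\lambda$ and relaxation parameter $1$. Write $\eta=\lambda/\mu$ and $\sigma=\eta\,c_{\rm ROC}$, where $c_{\rm ROC}$ is the constant in ROC. Liu et al. require $\sigma<1/2$, and we allow $0<\sigma<1$. One iteration maps $x$ to $u$ as follows.

1. Put $\tilde x=\mathcal T_d(x)$ and $z=\tilde x-\rho\,(\nabla f(\tilde x)+(\tilde x-x)/\eta)$. Take $u\in\operatorname{prox}_{\rho g}(z)$ and $d=(z-u)/\rho\in\partial g(u)$.
2. Accept $u$ if ROC holds, that is, if $\|\eta(\nabla f(u)+d)-(x-u)\|\le\sigma\|x-u\|$.
3. Otherwise repeat step 1 with $\tilde x=x$ and accept the result.

We use the same step size $\rho$ in the forward and backward steps, and we evaluate ROC with the subgradient that the proximal map supplies. In our impossibility results, $\mathcal T_d$ is arbitrary. It may depend on the history and may know the desired solution.

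**Assumption 1.** With $L=\|K\|^2$, we have $\rho(L+1/\eta)<1$ and $\rho L\le\sigma$.

This assumption holds throughout. Set

$$k=\sqrt{1-\sigma^2},\qquad \beta=\beta(\sigma)=\frac{1-k}{1+k},\qquad B=\frac{\eta}{k^2}K^\top K .$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\sigma$, on an upper bound for $\eta L$, and, where Assumption 2 is used, on its parameters $\alpha$ and $C_0$.

### 2.2 A Uniform Description of the Steps

Put $s=x-u$. Both branches of the iteration satisfy

$$\|\theta\eta(\nabla f(u)+d)-s\|\le\sigma\|s\|. \tag{2}$$

In step 2 we have $\theta=1$. In step 3 we have $\theta=\rho/\eta<1$, because $s=\rho(\nabla f(x)+d)$ and $\rho L\le\sigma$.

Place the origin at any solution, and let $q=\theta(Bu+\eta d/k^2)$. Squaring shows that (2) is equivalent to $\|s\|^2+k^2\|q\|^2\le2\langle q,s\rangle$. Hence it is equivalent to the first of the following inequalities and implies the second:

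$$\|s-q\|\le\sigma\|q\|,\qquad \langle q,s\rangle\ge k\|q\|\|s\|. \tag{3}$$

For $g=0$, ROC therefore reads

$$\|x-(I+B)u\|\le\sigma\|Bu\|. \tag{4}$$

We call a step that satisfies (4) *admissible*.

For $g=0$, every sequence of admissible steps is a run of LBS. Indeed, the affine map $\tilde x\mapsto z$ is invertible by Assumption 1, so any $u$ can be proposed. Also $f(x)-f(u)\ge(1-\sigma)\|s\|^2/\eta$, so the iterates are distinct unless they stop at a solution. They thus define an operator $\mathcal T_d$ consistently, and a finite ReLU network can interpolate any finite part of the run.

### 2.3 The Reference Path

For $t\ge0$ let

$$\ell(t)=\|B(I+B)^{-t}(x^0-x^\dagger)\|.$$

This function is nonincreasing, and $\ell(t)\le C\ell(t+1)$. For integer $t\ge1$, it is the length of step $t$ of the exact proximal method on $f$ with step size $\eta/k^2$. Define

$$\mathcal L_N=\sum_{t=1}^N\Big(\frac Nt\Big)^{\beta/2}\ell(t),\qquad 
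\mathcal M_N=\Big(\sum_{t=1}^N\Big(\frac Nt\Big)^{\beta}\,t\,\ell(t)^2\Big)^{1/2}.$$

The summands of $\mathcal L_N$ are nonincreasing. This and Cauchy–Schwarz give

$$\mathcal M_N\le\mathcal L_N\le\sqrt{1+\log N}\,\mathcal M_N. \tag{5}$$

With $r=\|x^0-x^\dagger\|$, we have $\ell(t)\le r\min\{\|B\|,1/t\}$ for $t\ge1$. Hence

$$N^{\beta/2}\ell(1)\le\mathcal M_N\le\mathcal L_N\le C(N\|B\|)^{\beta/2}r. \tag{6}$$

## 3 Reachability Analysis

Only the converse results need the following condition.

**Assumption 2** (Density to depth $n$). For some $\alpha\in(0,1]$ and $C_0>0$,
$$\operatorname{dist}(b,\operatorname{spec}B)\le C_0b^{1+\alpha}\qquad\text{for all }b\in[1/n,1].$$

Proposition 1 limits the growth of a potential, and Proposition 2 gives a run that grows at the limiting speed. They lead to Theorems 1 and 2, from which we derive iteration counts and the set of attainable solutions. The proofs are in the Appendix.

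**Proposition 1** (Controlled growth). *Let $U_\tau(x)=\|x\|^2+(1+k)\tau\langle Bx,x\rangle$. Suppose that $\tau\ge1$, $0<\theta\le1$, $\delta\ge0$, $x=u+\theta v$ and $\|v-Bu\|\le\sigma\|Bu\|+\delta$. Then*

$$(1-\beta\theta/\tau)\,U_{\tau+\theta}(u)\le U_\tau(x)+C\theta\delta\,(\|u\|+\tau\delta).$$

**Proposition 2** (A growing run). *Under Assumption 2 there is an integer constant $t_0$ with the following property. For $t_0<N\le\beta n$, there are vectors $w^{t_0},\dots,w^N$, joined by admissible steps, such that*

$$\|w^t\|\le Ct^{\beta/2},\qquad \|Bw^t\|\le Ct^{\beta/2-1},\qquad \|B(I+B)^{-N}w^N\|\ge cN^{\beta/2-1}.$$

**Remark 1.** This run uses its tolerance to move error into directions of smaller curvature. The objective falls while the distance to the solutions grows. The stored error keeps later steps long, and ROC permits larger corrections on longer steps.

**Theorem 1** (Limit for every network). *Let $g$ be arbitrary, and suppose that the subgradients in the steps taken satisfy $\|d\|\le G$. For every $\mathcal T_d$ and every $N\ge1$,*

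$$\|x^N-x^0\|\le C(\mathcal L_N+N\eta G).$$

*If $g=0$ and $b_{\min}$ is the least positive eigenvalue of $B$, then also $\sup_t\|x^t-x^0\|\le C\mathcal L_{\lceil1/b_{\min}\rceil}$.*

**Theorem 2** (Steering to any solution in range). *Let $g=0$, let Assumption 2 hold, and let $t_0<N\le\beta n$. For every start $x^0$ and every solution $x^*$ with $\|x^*-x^0\|\le c\mathcal M_N$, there is a run of LBS such that, for all $0<\varepsilon\le1/2$,*

$$\|x^t-x^*\|\le\varepsilon\|x^0-x^*\|\qquad\text{whenever }t\ge C(N+\log(1/\varepsilon)).$$

*Every proposal in this run is accepted.*

Let $T(x^*,\varepsilon)$ be the least number of iterations in which some network achieves this relative error. It is infinite if no network does.

**Corollary 1** (Iteration complexity). *Let $g=0$, $r>0$ and $0<\varepsilon\le1/2$. Let $x^*$ be a solution, let $R=\|x^*-x^0\|$, and let $N_*$ be the least $N$ with $\mathcal L_N\ge R$. Then*

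$$T(x^*,\varepsilon)\ge c\,(N_*+\log(1/\varepsilon)),\qquad N_*\ge c\,(R/r)^{2/\beta}.$$

*Put $\bar N=\min\{N_*(1+\log N_*)^{1/\beta},\ (R/\ell(1))^{2/\beta}\}$. If Assumption 2 holds with $n\ge C\bar N$, then*

$$T(x^*,\varepsilon)\le C(\bar N+\log(1/\varepsilon)).$$

*If in addition $\ell(1)\asymp r$, then $T(x^*,\varepsilon)\asymp(R/r)^{2/\beta}+\log(1/\varepsilon)$.*

**Corollary 2** (Attainable solutions). *Let $g=0$, and let $\kappa$ be the ratio of the extreme positive eigenvalues of $K^\top K$. The limits of all runs from $x^0$ form a ball in $x^\dagger+\ker K$, centered at $x^\dagger$, of radius at most $C\kappa^{\beta/2}r$. For arbitrarily large $\kappa$, there are instances with radius at least $c\kappa^{\beta/2}r$.*

**Remark 2.** For $\sigma<1/2$ we have $2/\beta>14+8\sqrt3>27.8$, so distant solutions are extremely expensive. In contrast, if $R\asymp\ell(1)$ and the spectrum is dense to a large enough constant depth, then $O(\log(1/\varepsilon))$ iterations suffice, however large $\kappa$ is.

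## 4 Applications

### 4.1 Image Completion

For a mask composed with an orthonormal wavelet basis, $K$ has orthonormal rows and $P=K^\top K$ is a projection. There are no intermediate eigenvalues, and the bound becomes explicit. For every network,

$$\|(I-P)(x^N-x^0)\|\le\frac\sigma k\|Kx^0-y\|+\frac{N\eta G}{k(1-\sigma)}. \tag{7}$$

To prove this, use (3) to write $s=s'+e$ with $\|s'-\theta Bu\|\le\sigma\theta\|Bu\|$ and $\|e\|\le\eta G/(1-\sigma)$. The vector $s'$ is zero or makes an angle at most $\arcsin\sigma$ with $Pu$. Thus $\|(I-P)s'\|\le(\sigma/k)(\|Pu+Ps'\|-\|Pu\|)$, and so

$$\|(I-P)s\|\le\frac\sigma k(\|Px\|-\|Pu\|)+\frac\sigma k\|Pe\|+\|(I-P)e\|.$$

The last two terms total at most $\|e\|/k$. Summing over the steps gives (7).

For $g=0$ and $\ker K\ne0$, the radius in Corollary 2 is exactly $\sigma r/k$. It is attained by the admissible steps $s=k^2Bu-\sigma k\|Bu\|v$, where $v\in\ker K$ is a fixed unit vector.

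The bound (7) also covers the nonconvex model of Liu et al., in which $g=\omega\|\cdot\|_p^p$ with $0<p<1$. Comparing $u_i$ with $z_i$ in the proximal problem gives $\frac12|z_i-u_i|^2\le\rho\omega|z_i-u_i|^p$. We may therefore take $G=\sqrt D\,(2\rho\omega)^{1/(2-p)}/\rho$. From the zero-filled start we have $Kx^0=y$. The holes then fill at an average speed of at most $\eta G/(k(1-\sigma))$, even if the network knows the true image.

### 4.2 Image Deblurring

Let $(Kx)_i=(x_i+x_{i+1})/2$ on a cycle of even length $D$, and take $\eta=k^2$. The eigenvalues of $B$ are $\sin^2(\pi j/D)$, and their square roots come within $\pi/(2D)$ of every point of $[0,1]$. For $1/D\le b\le1$ it follows that

$$\operatorname{dist}(b,\operatorname{spec}B)\le\frac{\pi}{2D}\Big(2\sqrt b+\frac\pi{2D}\Big)\le6b^{3/2}.$$

Thus Assumption 2 holds with $n=D$.

Let $v_0$ be the constant unit vector and $v_1$ the alternating unit vector, which the blur erases. Take $g=0$, $x^0=0$ and $y=Kx^*$, where $x^*=v_0+Hv_1$ and $H\ge1$. Then $r=1$ and $\ell(1)=1/2$. For $D\ge CH^{2/\beta}$, Corollary 1 shows that the best network recovers $x^*$ in $\Theta(H^{2/\beta}+\log(1/\varepsilon))$ iterations.

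### 4.3 Nonconvex Barriers

The desired output may also lie behind a barrier of $g$. The same constant measures how much of the data misfit can be spent on climbing it.

**Proposition 3** (Barrier height). *Let $x=(x_1,x_2)$ be tested as one block, where $f$ depends only on $x_1$ and $g$ only on $x_2$. Suppose that $g+\frac\nu2\|\cdot\|^2$ is convex and that $0<\eta\nu<2(1-\sigma)$. Put $\beta'=\beta(\sigma/(1-\eta\nu/2))$. Every run with $g(x^0)<\infty$ satisfies*

$$g(x^t)-g(x^0)\le\beta'\,(f(x^0)-f(x^t)).$$

*For every such $\eta$ and $\nu$, some instance has a run in which the ratio of these two differences equals $\beta$. Since $\beta'\to\beta$ as $\eta\nu\to0$, the constant is sharp in that limit.*

## 5 Conclusions

For least-squares tasks, ROC lets a network extend its reach only like $N^{\beta/2}$, and this exponent is attained on dense spectra. The networks in the converse depend on the instance and on the target. They show that the exponent cannot be improved, but they are not a training method. We have not closed the factor $\sqrt{\log N}$ in (5) for general starts, and we have not treated blockwise tests or non-Euclidean kernels.

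## Appendix: Detailed Proofs

### A.1 Proof of Proposition 1

Put $\gamma=\beta/\tau$, so that $(1+k)\tau\gamma=1-k$. Expanding the squares gives two expressions for one quantity:

$$\begin{aligned}
J&=\sigma^2\|Bu\|^2-\|v-Bu\|^2+\|v-kBu+\gamma u\|^2\\
&=2(1-k)\langle Bu,v\rangle+2\gamma\langle u,v-kBu\rangle+\gamma^2\|u\|^2 .
\end{aligned}$$

Write $a=\|Bu\|$ and $m=\gamma\|u\|$. The second expression gives

$$J\ge2(1-k)a\,((1-\sigma)a-\delta)-2m(2a+\delta).$$

This is nonnegative if $(1-k)(1-\sigma)a\ge3(m+\delta)$. Otherwise $a\le C(m+\delta)$, and the first expression gives $J\ge-\delta(2a+\delta)$. In both cases $J\ge-C\delta(m+\delta)$.

By convexity of $U_\tau$ and the second expression for $J$,

$$\begin{aligned}
U_\tau(x)&\ge U_\tau(u)+2\theta\langle u+(1+k)\tau Bu,v\rangle\\
&=(1-\theta\gamma)\|u\|^2+\big((1+k)\tau+2k\theta\big)\langle Bu,u\rangle+\theta J/\gamma .
\end{aligned}$$

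Finally, $(1+k)(1-\beta)=2k$ implies $(1-\theta\gamma)(1+k)(\tau+\theta)\le(1+k)\tau+2k\theta$. The claim follows. ∎

### A.2 Proof of Proposition 2

Fix a constant $b_0\in(0,1/2]$ with $C_0b_0^\alpha\le\sigma/16$, and let $\mathcal I=[\beta/N,b_0]$. For $b\in\mathcal I$, let $\hat b$ be the nearest eigenvalue of $B$, taking the smaller one in a tie. Then

$$|\hat b-b|\le C_0b^{1+\alpha}\le\sigma b/16. \tag{8}$$

For each eigenvalue $a$ obtained in this way, choose any unit eigenvector $v_a$. Let $E$ be the span of these vectors, and put

$$v=\sum_a\Big(\int_{\{b\in\mathcal I:\ \hat b=a\}}b^{\beta-1}db\Big)^{1/2}v_a .$$

Let $\beta_t=\beta-Mt^{-\alpha}$, with $M$ to be chosen. Take $t_0\ge2/b_0$ so large that $\beta_{t_0}\ge0$. Define

$$w^t=\chi_te^{-ktB}v,\qquad \chi_{t_0}=1,\qquad \chi_{t-1}=(1-\beta_t/t)\chi_t .$$

**Admissibility.** Consider

$$\Phi(z)=e^{-2kz}\big[\sigma^2z^2-(\beta+(1-k)z)^2\big].$$

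The probability density proportional to $z^{\beta-1}e^{-2kz}$ has mean $\beta/(2k)$ and second moment $\beta(\beta+1)/(4k^2)$. Since $\sigma^2-(1-k)^2=2k(1-k)$, the bracket has expectation

$$\frac{(1-k)\beta(\beta+1)}{2k}-\frac{\beta^2}{k}=0 .$$

Hence

$$\int_0^\infty\Phi(z)z^{\beta-1}dz=0,\qquad\text{and clearly }\Phi\le0\text{ on }[0,\beta]. \tag{9}$$

Fix $t_0<t\le N$. Until $M$ is chosen, all constants are independent of $M$ and $t_0$. On the eigenvector $v_a$, with $\hat z=ta$, the vector $t((I+B)w^t-w^{t-1})$ is obtained from $w^t$ by the multiplier

$$t\big(1+a-(1-\beta_t/t)e^{ka}\big)=\beta_t+(1-k)\hat z+O\big((\hat z+\hat z^2)/t\big).$$

The square of this multiplier is at most $(\beta+(1-k)\hat z)^2-\beta Mt^{-\alpha}+C(1+\hat z)^4/t$.

Now let $a=\hat b$ and $z=tb$. By (8), $\hat z\in[z/2,2z]$ and $|\hat z-z|\le C_0t^{-\alpha}z^{1+\alpha}$. Also $|\Phi'(z)|\le Ce^{-kz}$. Integrating against $b^{\beta-1}db$ gives

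$$\begin{aligned}
&t^{2+\beta}\chi_t^{-2}\big(\sigma^2\|Bw^t\|^2-\|w^{t-1}-(I+B)w^t\|^2\big)\\
&\qquad\ge\int_{t\beta/N}^{tb_0}\big[\Phi(z)+\beta Mt^{-\alpha}e^{-4kz}-Ct^{-\alpha}e^{-kz/4}\big]z^{\beta-1}dz .
\end{aligned}$$

The lower limit is at most $\beta$. By (9), the term $\Phi$ therefore contributes at least $-\int_{tb_0}^\infty|\Phi|z^{\beta-1}dz\ge-Ct^{-\alpha}$. The interval contains $[1,2]$, so the whole integral is at least $(cM-C)t^{-\alpha}$. Choosing $M\ge C/c$ proves (4).

**Size.** Since $\sum t^{-1-\alpha}<\infty$, we have $\chi_t\asymp t^\beta$. For $j=0,1$,

$$\|B^jw^t\|^2\le C\chi_t^2\int_0^\infty b^{2j+\beta-1}e^{-ktb}db\le Ct^{\beta-2j}.$$

Keeping only $b\in[1/N,2/N]\subset\mathcal I$ gives $\|B(I+B)^{-N}w^N\|^2\ge c\chi_N^2N^{-2-\beta}\ge cN^{\beta-2}$. ∎

### A.3 Proof of Theorem 1

Place the origin at $x^\dagger$. Let $\theta_t$ be the value of $\theta$ in step $t$, and put $\tau_t=1+\theta_1+\dots+\theta_t$. Define

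$$p^t=\prod_{i\le t}(I+\theta_iB)^{-1}x^0,\qquad \xi^t=x^t-p^t .$$

Since $1+\theta b\ge(1+b)^\theta$, we have $\|Bp^t\|\le\ell(\tau_t-1)\le C\ell(\tau_t)$. Put $\delta(\tau)=C(\ell(\tau)+\eta G)$ with $C$ large enough. By (3),

$$\Big\|\frac{\xi^{t-1}-\xi^t}{\theta_t}-B\xi^t\Big\|=\Big\|\frac{x^{t-1}-x^t}{\theta_t}-Bx^t\Big\|\le\sigma\|B\xi^t\|+\delta(\tau_t).$$

Thus Proposition 1 applies to each step of $\xi$.

Consider the finitely many $t$ with $\tau_t\le N+1$, which include $t=N$. The function $\varphi(\tau)=\tau^{-\beta/2}\delta(\tau)$ is nonincreasing. With $S=\sum_{j=1}^N\varphi(j)$, comparison with its integral gives

$$\sum_{i\le t}\theta_i\varphi(\tau_i)\le S,\qquad \tau_t\varphi(\tau_t)\le2S .$$

Moreover $\sum_i\theta_i^2/\tau_{i-1}^2\le2$, so $\prod_{i\le t}(1-\beta\theta_i/\tau_{i-1})\asymp\tau_t^{-\beta}$.

Let $Z^2$ be the maximum of $\tau_t^{-\beta}U_{\tau_t}(\xi^t)$ over these $t$. Iterating Proposition 1 from $\xi^0=0$ yields

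$$Z^2\le C\sum_i\theta_i\varphi(\tau_i)\big(\tau_i^{-\beta/2}\|\xi^i\|+\tau_i\varphi(\tau_i)\big)\le CS(Z+2S).$$

Hence $Z\le CS$. Also $\|p^t-x^0\|\le\sum_{i\le t}\theta_i\delta(\tau_i)\le(N+1)^{\beta/2}S$. For all these $t$, therefore,

$$\|x^t-x^0\|+U_{\tau_t}(\xi^t)^{1/2}\le CN^{\beta/2}S\le C(\mathcal L_N+N\eta G). \tag{10}$$

This proves the first claim.

Now let $g=0$ and $N=\lceil1/b_{\min}\rceil$, and write $|x|_B=\langle Bx,x\rangle^{1/2}$. Take the last $t$ with $\tau_t\le N+1$, so that $\tau_t>N$. By (10) and $N\ell(N)\le\mathcal L_N$,

$$|x^t|_B\le|\xi^t|_B+\sqrt N\|Bp^t\|\le C\mathcal L_N/\sqrt N .$$

For every nonzero step, (3) gives $Bu\neq0$, and with convexity it gives

$$|x|_B-|u|_B\ge\frac{\langle Bu,s\rangle}{|u|_B}\ge k\sqrt{b_{\min}}\,\|s\|.$$

The remaining path thus has length at most $\sqrt N|x^t|_B/k\le C\mathcal L_N$. ∎

### A.4 Proof of Theorem 2

Place the origin at $x^*$ and write $R=\|x^0\|$. We may assume $R>0$, so that $\mathcal M_N>0$ and $\ell>0$. Put $p^t=(I+B)^{-t}x^0$, so that $\|Bp^t\|=\ell(t)$. In A.2, choose the eigenvectors so that $\langle v_a,x^0\rangle\ge0$. Then

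$$\langle F_1(B)w^t,F_2(B)x^0\rangle\ge0\qquad\text{for all functions }F_1,F_2\ge0. \tag{11}$$

We build an admissible run in four phases.

**Phase 1: feed the growing run.** Set $x^t=p^t$ for $t\le t_0$. For $t_0\le t\le N$, set

$$x^t=p^t+A_tw^t,\qquad A_t=\Big(\zeta\sum_{t_0<j\le t}j^{1-\beta}\ell(j)^2\Big)^{1/2},$$

with $\zeta>0$ to be chosen. For $t>t_0$ let $\Delta_t=A_t-A_{t-1}$. Then $A_t\Delta_t\le\zeta t^{1-\beta}\ell(t)^2$. Monotonicity of $\ell$ gives $A_t^2\ge c\zeta t^{2-\beta}\ell(t)^2$, and hence $\Delta_t\le CA_t/t$. By Proposition 2,

$$\begin{aligned}
\|x^{t-1}-(I+B)x^t\|^2&\le\big(\sigma A_t\|Bw^t\|+\Delta_t\|w^{t-1}\|\big)^2\\
&\le\sigma^2A_t^2\|Bw^t\|^2+CA_t\Delta_tt^{\beta-1}\\
&\le\sigma^2A_t^2\|Bw^t\|^2+C\zeta\,\ell(t)^2 .
\end{aligned}$$

By (11), $\|Bx^t\|^2\ge A_t^2\|Bw^t\|^2+\ell(t)^2$. These steps are therefore admissible whenever $\zeta$ is below a positive constant.

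Since $\ell(j)\le C\ell(j+1)$, omitting the first $t_0$ terms changes the sum by only a constant factor. Thus $A_NN^{\beta/2}\asymp\sqrt\zeta\,\mathcal M_N$. Given a constant $C_1$, the hypothesis $R\le c\mathcal M_N$ with $c$ small lets us choose such a $\zeta$ with

$$A_NN^{\beta/2}=C_1R .$$

**Phase 2: remove the original error.** For $0\le j\le N$, set

$$x^{N+j}=(I+B)^{-j}\big(A_Nw^N+(1-j/N)p^N\big).$$

For each step, the left side of (4) is at most $R/N$. By (11) and Proposition 2, the right side is at least

$$\sigma A_N\|B(I+B)^{-N}w^N\|\ge cC_1R/N .$$

The steps are admissible once $C_1$ is large enough. At the end, $x^{2N}\in E$ and $\|x^{2N}\|\le CR$. In particular, the component in $\ker K$ now agrees exactly with that of $x^*$.

**Phase 3: align with one eigenvector.** Let $a$ be the least eigenvalue of $B$ on $E$. Then $a\ge(1-\sigma/16)\beta/N$, and $B\preceq I$ on $E$. The point $x^{2N}$ makes an angle at most $\pi/2$ with $v_a$, and applying $(I+B)^{-1}$ does not increase such an angle.

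Given the current point $x$, obtain $u$ by rotating $(I+B)^{-1}x$ toward $v_a$ through the angle $\sigma a/2$, or onto the ray of $v_a$ if that is closer. Then

$$\|x-(I+B)u\|\le\sigma a\|u\|\le\sigma\|Bu\| .$$

After at most $CN$ such steps the iterate is a multiple of $v_a$, and its norm has not increased.

**Phase 4: return to large curvature.** Suppose the iterate is an eigenvector with eigenvalue $a<b_0/2$. Then $b=(1+\sigma/4)a$ lies in $\mathcal I$. By (8), $a'=\hat b$ satisfies

$$1+\sigma/8\le a'/a\le1+\sigma/2 .$$

Let $m=\lceil2\pi/(\sigma a)\rceil$ and $\psi=\pi/(2m)\le\sigma a/4$. Up to a common scalar factor, follow the points

$$u_j=(1+a)^{-j}\big(\cos(j\psi)\,v_a+\sin(j\psi)\,v_{a'}\big),\qquad0\le j\le m .$$

These steps are admissible, because

$$\|u_{j-1}-(I+B)u_j\|\le(2\psi+a'-a)\|u_j\|\le\sigma a\|u_j\|\le\sigma\|Bu_j\| .$$

Repeat until the eigenvalue is at least $b_0/2$. The step counts are bounded by a geometric series with sum at most $CN$, and the norm never increases.

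From then on take $u=(I+B)^{-1}x$. Each step divides the norm, which is at most $CR$, by at least $1+b_0/2$. ∎

### A.5 Proof of the Corollaries

For $N'\ge N$, the definitions give

$$\mathcal L_{N'}\ge(N'/N)^{\beta/2}\mathcal L_N,\qquad\mathcal M_{N'}\ge(N'/N)^{\beta/2}\mathcal M_N. \tag{12}$$

**Corollary 1.** If $T=T(x^*,\varepsilon)$ is finite, Theorem 1 gives $R/2\le C\mathcal L_T$. By (12), $N_*\le CT$. With the origin at $x^*$, (3) gives $\|x^{t-1}\|\le(1+2\|B\|)\|x^t\|$, so $T\ge c\log(1/\varepsilon)$. The lower bound on $N_*$ follows from (6).

Conversely, let $N=\lceil C'\bar N\rceil$ with $C'\ge1$. By (5), (6) and (12), $\mathcal M_N\ge (C')^{\beta/2}R$. Theorem 2 applies when $C'$ is a large enough constant. ∎

**Corollary 2.** By A.3, every run has finite length. Since $\theta_t\ge\rho/\eta$, (2) shows that its limit is a solution.

Apply a fixed linear map of $\ker K$, of norm at most one, to the kernel component of every step. This preserves (4), and it leaves fallback steps unchanged because they have no kernel component. It also preserves the values of $f$, so the new sequence can be realized as in Section 2.2; a fallback step is triggered by any proposal that fails ROC. The set of limits is therefore invariant under all such maps about $x^\dagger$, so it is a ball. Theorem 1 and (6) bound its radius.

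For sharpness, take $B=\operatorname{diag}(1,1/2,\dots,1/n,0)$, and let $x^0-x^\dagger$ be the first basis vector. Then $\kappa=n$, $r=1$ and $\ell(1)=1/2$, and Assumption 2 holds with $\alpha=C_0=1$. For large $n$, apply Theorem 2 with $N=\lfloor\beta n\rfloor$ and use (6). ∎

### A.6 Proof of Proposition 3

Let $W=\operatorname{diag}(\beta'I,I)$ and $V=\beta'f+g$. Convexity of $f$, weak convexity of $g$ and (2) give

$$\theta\eta\,(V(x)-V(u))\ge(1-\eta\nu/2)\langle Ws,s\rangle-\sigma\|Ws\|\|s\| .$$

Since $(W-\beta'I)(I-W)\succeq0$, we have the Kantorovich inequality

$$\langle Ws,s\rangle\ge\frac{2\sqrt{\beta'}}{1+\beta'}\|Ws\|\|s\|=\frac{\sigma}{1-\eta\nu/2}\|Ws\|\|s\| .$$

Hence $V$ is nonincreasing, which is the first claim.

For sharpness, take $f=\frac\nu2x_1^2$. Let $g=-\frac\nu2x_2^2$ on $[-1,1]$ and $g=+\infty$ elsewhere. Start at $x^0=(\beta^{-1/2},1)$, where $g$ is minimal, and put $x^t=(1+\eta\nu/k)^{-t}x^0$.

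For $t\ge1$, the gradient of $\Psi$ at $x^t$ has norm $\nu\|x^t\|$, and its angle with $x^t$ has cosine $(1-\beta)/(1+\beta)=k$. Since $s=(\eta\nu/k)x^t$, ROC holds with equality. These points can be proposed, because $\rho\nu<1$ implies $u=\operatorname{prox}_{\rho g}(u+\rho d)$ for $d\in\partial g(u)$. Along this run $g=-\beta f$. ∎
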